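# On the differential approximation of MIN SET COVER relative to the worst minimal cover

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the differential approximation ratio of MIN SET COVER when the worst solution is the heaviest *minimal* cover rather than the whole family of sets. Let $\Delta$ be a fixed bound on the set sizes. We give a polynomial algorithm with ratio $\Delta^{-O(\Delta)}W^{-3}$ for integer weights in $\{1,\dots,W\}$. Unless $\mathbf P=\mathbf{NP}$, no polynomial algorithm does better than $2^{-\Omega(\Delta)}$ without weights, or better than $\Delta^{-\Omega(\Delta)}$ for $W=2^\Delta$. In the latter case the optimal ratio is therefore $\Delta^{-\Theta(\Delta)}$. For MAX INDEPENDENT SET in graphs of maximum degree $\Delta$ we obtain ratio $\Delta^{-O(1)}$ under the same measure, so the two problems are exponentially far apart. The main tool is a proximity theorem: for positive integer weights, every minimal cover differs from some optimal cover in at most $\Delta^{O(\Delta)}g$ sets, where $g$ is the difference between the largest and the smallest weight of a minimal cover.

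## 1 Introduction

An instance of MIN WEIGHTED SET COVER consists of a ground set $C$ of $n$ elements and a family $\mathcal S$ of $m$ subsets whose union is $C$, each with a positive weight. The goal is to find a subfamily of minimum total weight that covers $C$. In MIN SET COVER all weights are 1. Throughout, every set has at most $\Delta$ elements, where $\Delta\ge2$. The *frequency* of an element is the number of sets containing it. A cover is *minimal* if none of its proper subfamilies is a cover.

The differential ratio [6] locates a solution between a worst value $\omega$ and the optimum. For a cover $\mathcal S'$ it is $\delta=(\omega-w(\mathcal S'))/(\omega-\mathrm{opt})$, usually with $\omega=w(\mathcal S)$. Bazgan, Monnot, Paschos and Serrière [3] proved the ratio $1.365/\Delta$ for the greedy algorithm (for large $\Delta$), the ratio $2/(\Delta+1)$ for 2-optimal covers, and the ratio $1/\Delta$ with weights. They asked whether MIN SET COVER is differentially harder than MAX INDEPENDENT SET. Halldórsson and Losievskaja [8] later transferred greedy and local search guarantees from graphs to set systems. Agnarsson, Halldórsson and Losievskaja [1] obtained $\Omega(\log\Delta/(\Delta\log\log\Delta))$, again matching a bound known for graphs.

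All these guarantees compare a cover with the whole family $\mathcal S$. But redundant sets are trivial to remove, and every algorithm of [3] returns a minimal cover. We ask what can be guaranteed once this free improvement is no longer counted.

**Definition 1.** Let $\Gamma$ be the largest weight of a minimal cover. The *gap* of the instance is $g=\Gamma-\mathrm{opt}$. For a minimal cover $\mathcal S'$ we set
$$\delta^*(\mathcal S')=\frac{\Gamma-w(\mathcal S')}{\Gamma-\mathrm{opt}},$$
with $\delta^*=1$ when $g=0$.

**Remark 1.** This is the ordinary differential ratio of the problem whose feasible solutions are the minimal covers, and $\delta^*\le\delta$. Duplicating a set many times drives $\delta$ to 1 for every minimal cover, but leaves $\delta^*$ unchanged.

The same two reference values appear in the work of Bazgan and Paschos [4], who proved that MAX MINIMAL VERTEX COVER has no positive differential ratio in general graphs unless $\mathbf P=\mathbf{NP}$. For graphs, $g$ is called the independence gap [7], and graphs with $g=0$ are called well-covered. Tankus and Tarsi [9] and Caro, Ellingham and Ramey [5] showed that $g>0$ is witnessed by a local exchange. We know of no earlier guarantee on $\delta^*$ for set systems with $\Delta\ge3$.

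In Section 2 we prove that, for integer weights, every minimal cover is within $\Delta^{O(\Delta)}g$ sets of an optimal one, whatever the frequencies are. In Section 3 we deduce the guarantee $\delta^*\ge\Delta^{-O(\Delta)}W^{-3}$ for integer weights at most $W$. We also obtain $\delta^*=\Omega(\Delta^{-8}f^{-3})$ for arbitrary weights when the frequencies are at most $f$. In Section 4 we show that, unless $\mathbf P=\mathbf{NP}$, the exponent $\Delta\log\Delta$ is optimal up to a constant factor for $W=2^\Delta$, and up to a factor $O(\log\Delta)$ without weights. Graphs are the case $f=2$, so the question of [3] has a positive answer for $\delta^*$, with an exponential separation. We make no such claim for $\delta$.

The only external results we use are the following.

**Proposition 1.** ([2, 10]) *If $\mathbf P\ne\mathbf{NP}$, there is $\epsilon>0$ such that, for all sufficiently large $d$, MAX INDEPENDENT SET in graphs of maximum degree at most $d$ has no polynomial algorithm with standard ratio $d^{-\epsilon}$. If $\mathbf{NP}\not\subseteq\mathbf{BPP}$, this holds for every fixed $\epsilon<1$.*

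We work with the complements of covers.

**Definition 2.** The *dual hypergraph* $H$ has a weighted vertex for each set. For each element it has an edge, formed by the sets containing that element. A set of vertices is *independent* if it contains no edge. We write $\alpha(H)$ and $\beta(H)$ for the largest and the smallest weight of a maximal independent set, and $g(H)=\alpha(H)-\beta(H)$.

Every vertex lies in at most $\Delta$ edges. The minimal covers are the complements of the maximal independent sets $J$. Hence $g=g(H)$ and $\delta^*=(w(J)-\beta)/(\alpha-\beta)$.

An *optimum* is an independent set of weight $\alpha$, and a vertex is *bad* if it belongs to no optimum. An edge $e$ *blocks* $v$ with respect to an independent set $J$ if $e\setminus J=\{v\}$. Thus an edge blocks at most one vertex, and $J$ is maximal exactly when every vertex outside it is blocked.

For an independent set $P$, the *contraction* $H/P$ is formed as follows. Delete the vertices blocked with respect to $P$, together with all edges containing them. Then erase $P$ from the vertex set and from the remaining edges. Edges keep their identity, so each of them shrinks, stays unchanged or disappears. Every edge of $H/P$ has at least two vertices.

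**Remark 2.** The map $J\mapsto J\cup P$ is a bijection from the independent sets of $H/P$ to the independent sets of $H$ containing $P$, and it preserves maximality. Hence $g(H/P)\le g(H)$. If $P$ is contained in an optimum $O$, then $O\setminus P$ is an optimum of $H/P$, and every bad vertex that survives remains bad.

## 2 The distance from a minimal cover to an optimal one

In this section the weights are positive integers of any size. Set
$$L=256\Delta^8,\qquad M=32\Delta^7L,\qquad B=128\Delta^8L^2M^2,\qquad s=\Delta^2B^{\Delta+1}=\Delta^{O(\Delta)}.$$

**Theorem 1.** *Suppose that the weights are positive integers. For every maximal independent set $I$ of $H$ there is an optimum $O$ with $|I\setminus O|\le s\,g(H)$. Consequently, every minimal cover differs from some optimal cover in at most $(\Delta+1)sg$ sets.*

If $I$ is far from every optimum, we find many bad vertices, and we would like the losses caused by inserting them to add up. The obstacle is that large edges let distant insertions interact. Each round of the proof either makes the losses add up, or finds new bad vertices whose insertion displaces only vertices lying in fewer large edges.

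**Fact 1.** *Let $I$ and $O$ be maximal independent sets. Then $|O\setminus I|\le\Delta|I\setminus O|$. Moreover, for each $u\in I\setminus O$ there is a nonempty set $R(u)\subseteq O\setminus I$ such that:*

- *$|R(u)|\le\Delta$, and $(O\setminus R(u))\cup\{u\}$ is independent;*
- *each vertex lies in at most $\Delta$ of the sets $R(u)$.*

*In particular, any $t$ of these sets include at least $t/\Delta^2$ pairwise disjoint ones.*

Indeed, each vertex of $O\setminus I$ is blocked with respect to $I$ by its own edge. This edge is not contained in $O$, so it meets $I\setminus O$. This proves the inequality. To form $R(u)$, choose a vertex outside $I$ in each edge that blocks $u$ with respect to $O$.

**Definition 3.** A *$j$-system of size $k$* consists of an optimum $O$, distinct bad vertices $u_1,\dots,u_k$, and pairwise disjoint *blocks* $R_1,\dots,R_k\subseteq O$ such that, for every $i$:

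- $|R_i|\le\Delta$, and $(O\setminus R_i)\cup\{u_i\}$ is independent;
- each vertex of $R_i$ lies in at most $j$ edges of size greater than $L$.

Contracting $O\setminus\bigcup_iR_i$ preserves the system. Afterwards $O=\bigcup_iR_i$ and no edge is a singleton. We call such a system *reduced*, and we call the vertices outside $O$ *outer*. To *drop* block $i$ is to contract $R_i$ and forget $u_i$. By Remark 2, the other blocks still form a reduced $j$-system.

**Lemma 1.** *Let $T>0$. In a reduced system one can drop at most half of the blocks so that, if $k'$ blocks remain, at most $16\Delta^6k'/T$ outer vertices lie in edges of size greater than $T$.*

**Proof.** Let $k$ be the initial size. Each outer vertex is blocked with respect to $O$ by its own edge, and this edge meets $O$. So there are at most $\Delta^2k$ outer vertices, and the edge sizes sum to at most $2\Delta^3k$.

Put $\lambda=T/(4\Delta^3)$. Call an outer vertex *narrow* if it has a blocking edge of size at most $\lambda$. At most $2\Delta^3k/\lambda=8\Delta^6k/T$ outer vertices are not narrow.

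In every edge of size greater than $T$ that contains a narrow vertex, choose one such vertex $x$. Drop all blocks meeting one blocking edge of $x$ of size at most $\lambda$. This deletes $x$ and every edge through it. In total we drop at most $\lambda\cdot2\Delta^3k/T=k/2$ blocks. The remaining edges of size greater than $T$ contain no narrow vertex, and $k\le2k'$. ∎

**Lemma 2.** *If $H$ has a $j$-system of size $k$, where $j\ge0$, then $k\le B^{j+1}g(H)$.*

**Proof.** We use induction on $j$. Assume that $k\ge1$ and that the system is reduced.

*Separating the blocks.* Apply Lemma 1 with $T=M$. We obtain a hypergraph $H_1$ with $k_1\ge k/2$ blocks. Call an outer vertex *local to $i$* if it equals $u_i$, or if it lies in an edge of $H_1$ that has size at most $L$ and meets $R_i$. A block has at most $\Delta^2L$ local vertices, and a vertex is local to at most $\Delta L$ blocks. Hence at most
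$$\frac{16\Delta^6k_1}{M}\cdot\Delta L=\frac{k_1}{2}$$
blocks have a local vertex in an edge of size greater than $M$.

For each of the other blocks, let its *region* $Q_i$ be the union of the edges containing a vertex local to $i$. Every outer vertex lies in some edge, so $Q_i$ contains the vertices local to $i$. A region has at most $\Delta^3LM$ vertices, and a vertex lies in at most $\Delta^2LM$ regions. We can therefore keep at least $k_1/(2\Delta^5L^2M^2)$ blocks with pairwise disjoint regions.

Drop all other blocks and apply Lemma 1 with $T=L$. We obtain a hypergraph $H_2$ with
$$k_2\ge\frac{k}{8\Delta^5L^2M^2}\tag{1}$$
blocks. From now on we work in $H_2$, and $O$ is the union of its blocks. Local vertices and regions are those of the remaining blocks, restricted to $H_2$. It is still true that every edge through a vertex local to $i$ is contained in $Q_i$.

Call an outer vertex a *hub* if it lies in an edge of $H_2$ of size greater than $L$. There are at most $16\Delta^6k_2/L=k_2/(16\Delta^2)$ hubs.

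*Three independent sets.* The remaining vertices $u_i$ form an independent set, since their regions are disjoint and no edge is a singleton. Extend it to a maximal independent set $I$. Let $I^\circ$ be obtained from $I$ by removing all hubs and all local vertices.

Let $U$ be the set of vertices of $O$ that lie in exactly $j$ edges of $H_2$ of size greater than $L$. Such a vertex lay in at most $j$ edges of size greater than $L$ in $H_1$. So all its other edges already had size at most $L$ in $H_1$. It follows that an outer vertex sharing an edge with a vertex of $U$ is a hub or is local.

An edge contained in $I^\circ\cup U$ would contain a vertex of $U$, because $I$ is independent. It would also contain an outer vertex, because $O$ is independent. That outer vertex would be a hub or local, which is impossible in $I^\circ$. Thus $I^\circ\cup U$ is independent. Extend it to a maximal independent set $I'$, and note that
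$$\text{every vertex of }I\setminus I'\text{ is a hub or is local.}\tag{2}$$

Among the optima containing $U$ (one of which is $O$), choose $O'$ maximizing $|O'\cap I'|$. We distinguish two cases.

*Case 1: $|I'\setminus O'|\ge k_2/(8\Delta)$.*

Here $j\ge1$, because $j=0$ gives $U=O$ and hence $I'=O'=O$. Apply Fact 1 to $I'$ and $O'$. At most $k_2/(16\Delta)$ of the sets $R(u)$ contain a hub. So at least $k_2/(16\Delta^3)$ of them are pairwise disjoint and free of hubs.

These sets avoid $U$, since $U\subseteq I'$. Each of their vertices is therefore in $O\setminus U$, or is an outer vertex that is not a hub. In both cases it lies in at most $j-1$ edges of size greater than $L$.

By the choice of $O'$, every vertex of $I'\setminus O'$ is bad in $H_2/(O'\cap I')$. This contraction thus has a $(j-1)$-system with optimum $O'\setminus I'$. By (1), its size is at least $k_2/(16\Delta^3)\ge k/B$. The induction hypothesis and Remark 2 give $k/B\le B^jg(H)$.

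*Case 2: $|I'\setminus O'|<k_2/(8\Delta)$.*

By Fact 1, the symmetric difference of $I'$ and $O'$ has at most $k_2/4$ vertices. In each edge containing a hub, *mark* one vertex outside $I$. At most $k_2/4$ vertices are marked. Call $i$ *good* if $Q_i$ avoids both the symmetric difference and the marked vertices. The regions are disjoint, so at least $k_2/2$ indices are good.

For good $i$, let $A_i$ be the set of vertices of $I\setminus I'$ that are local to $i$, and let $P_i=(I'\setminus I)\cap Q_i$. Since $I'$ and $O'$ agree on $Q_i$, we have $P_i\subseteq O'$ and $A_i\cap O'=\emptyset$. Also $u_i\in A_i$, because the bad vertex $u_i$ is not in $O'$.

The set $(O'\setminus P_i)\cup A_i$ is independent. Indeed, an edge inside it would meet $A_i$, hence lie in $Q_i$, and hence lie in $I$. This set contains $u_i$, so it is not an optimum. As the weights are integers,
$$w(P_i)\ge w(A_i)+1.\tag{3}$$

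Now consider
$$J=\Big(I\setminus\bigcup_{i\text{ good}}A_i\Big)\cup\bigcup_{i\text{ good}}P_i.$$
Suppose that $J$ contains an edge $e$. Then $e$ has a vertex $y\notin I'$. Since every $P_i$ is contained in $I'$, we have $y\in I\setminus I'$. By (2) there are two possibilities.

- The vertex $y$ is a hub. Then the marked vertex of $e$ is not in $J$, a contradiction.
- The vertex $y$ is local to some $i$. Then $i$ is not good, since otherwise $y$ would have been removed. So $e\subseteq Q_i$ meets none of the added sets, and $e\subseteq I$, a contradiction.

Thus $J$ is independent. Since $I$ is maximal, (1) and (3) give
$$g(H)\ge g(H_2)\ge w(J)-w(I)\ge k_2/2\ge k/B.$$
This proves the lemma, including the base case $j=0$. ∎

**Proof of Theorem 1.** Choose an optimum $O$ maximizing $|O\cap I|$. Every vertex of $I\setminus O$ is bad in $H/(O\cap I)$. By Fact 1, this contraction has a $\Delta$-system of size at least $|I\setminus O|/\Delta^2$. Lemma 2 gives $|I\setminus O|\le s\,g(H)$. The statement on covers follows from the inequality in Fact 1. ∎

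## 3 An exchange algorithm for MIN SET COVER

The algorithm does not compute $\beta$. It builds a maximal independent set on which many improvements are certain to be possible, and then makes them. The improvements are local witnesses in the spirit of [5, 9], defined so that many of them can be combined.

**Definition 4.** An *exchange* consists of vertex sets $X$, $Y$, $Z$ with $Y\subseteq Z$, $|X|\le\Delta^2$ and $|Z|\le2\Delta^2$, together with an edge $e_z\ni z$ for each $z\in Z$, such that:

- its *support* $F=X\cup\bigcup_{z\in Z}(e_z\setminus\{z\})$ is independent;
- every edge meeting $Y$ also meets $X\cup(Z\setminus Y)$.

Its *gain* is $w(Y)-w(X)$. Its *items* are the vertices of $X\cup Z$ and the edges $e_z$.

Every independent set containing $F$ avoids $Z$. The following algorithm, called EXCHANGE, receives $H$ and a maximal independent set $I$.

1. Scan all exchanges of positive gain in non-increasing order of gain. Keep an exchange if it shares no item with those already kept.
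2. For each kept exchange $c$ and each edge meeting $F_c\setminus I$, choose a vertex of that edge outside $F_c$. Call it a *guard* of $c$.
3. Join two kept exchanges when the support of one contains a guard of the other. Color this graph greedily in a degeneracy order, and let $\mathcal F$ be a color class of largest total gain.
4. Extend $\bigcup_{c\in\mathcal F}F_c$ to a maximal independent set $J_1$.
5. Extend $\big(J_1\setminus\bigcup_{c\in\mathcal F}X_c\big)\cup\bigcup_{c\in\mathcal F}Y_c$ to a maximal independent set $J_2$.
6. Output the heavier of $I$ and $J_2$.

**Proposition 2.** *Suppose that every edge has at most $K$ vertices outside $I$, where $K\ge1$. For arbitrary positive weights, EXCHANGE uses $(m+n)^{O(\Delta^2)}$ operations and achieves $\delta^*\ge1/(131\Delta^8K^3)$.*

**Proof.** The bound on the operations follows from the bounds on $|X|$ and $|Z|$.

*Steps 4 and 5 are feasible.* An edge inside the union of the supports is not contained in $I$, so it meets $F_c\setminus I$ for some $c\in\mathcal F$. It then contains a guard of $c$. This guard lies in none of the supports from $\mathcal F$, a contradiction.

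An edge inside the set to be extended in Step 5 must meet some $Y_c$. It therefore has a vertex in $X_c\cup(Z_c\setminus Y_c)$. But $X_c$ has been removed, $J_1$ avoids $Z_c$, and no $Y_{c'}$ contains such a vertex. So this set is independent too. Its weight is $w(J_1)$ plus the total gain of $\mathcal F$.

*There are exchanges of large total gain.* Start from an optimum $J$, and repeat the following while $J\ne I$. Pick $u\in I\setminus J$. Take an inclusion-minimal $Y\subseteq J\setminus I$ such that $(J\setminus Y)\cup\{u\}$ is independent. Extend this set to a maximal independent set $J'$, put $X=J'\setminus J$, and continue from $J'$. Vertices of $I$ never leave the current set, so the process terminates.

Each step defines an exchange. By minimality, every $y\in Y$ is blocked with respect to $(J\setminus Y)\cup\{u\}$ by an edge $e_y$, and $e_y$ contains $u$. Thus $|Y|\le\Delta$ and $J\setminus J'=Y$. Every vertex of $X$ was blocked with respect to $J$ by an edge meeting $Y$, so $|X|\le\Delta^2$.

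In each edge that meets $Y$ but not $X$, choose a vertex $z\notin J$. Then $z\notin J'$, and we let $e_z$ be an edge blocking $z$ with respect to $J'$. Let $Z$ consist of these vertices and $Y$. Then $|Z|\le2\Delta^2$, and the support is contained in $J'$. The gains of all these exchanges sum to $\alpha-w(I)$.

We next count how often an item is used during the process.

- After a step that removes $y$, all of $e_y\cap I$ stays in the current set, so $e_y$ contains no later choice of $u$. Hence a vertex belongs to $Y$ at most $\Delta$ times, and to $X$ at most $\Delta+1$ times.
- A vertex of $Z$ lies in an edge meeting $Y$, and $Y$ avoids $I$. Hence a vertex belongs to $Z$ at most $\Delta\cdot K\cdot\Delta$ times.
- If $e=e_z$, then $z\in e\setminus I$, or $z$ is the only vertex of $e\cap I$ that is still missing. Over the whole process this leaves at most $K+1$ choices of $z$ for a given edge $e$.

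So every item is used at most $2\Delta^2K^2$ times, and an exchange has at most $5\Delta^2$ items. Every exchange of positive gain in the process shares an item with a kept exchange of at least the same gain. The exchanges kept in Step 1 therefore have total gain at least
$$\frac{\alpha-w(I)}{10\Delta^4K^2}.\tag{4}$$

*Few colors are needed.* We have $|F_c\setminus I|\le3\Delta^2K$, so $c$ has at most $3\Delta^3K$ guards. Kept exchanges share no item, so a vertex lies in at most $\Delta+1$ of their supports. The graph of Step 3 thus has an orientation with out-degrees at most $6\Delta^4K$. It is colored with at most $12\Delta^4K+1\le13\Delta^4K$ colors.

Since $J_1$ is maximal, $w(J_1)\ge\beta$. By (4),
$$w(J_2)-\beta\ge\frac{\alpha-w(I)}{130\Delta^8K^3}.$$
The result follows from $\alpha-\beta=(\alpha-w(I))+(w(I)-\beta)$. ∎

**Corollary 1.** *For fixed $\Delta$, arbitrary positive weights and frequencies at most $f$, the ratio $\delta^*\ge1/(131\Delta^8f^3)$ is achievable in polynomial time. In particular, MAX INDEPENDENT SET in graphs of maximum degree $\Delta$ admits $\delta^*=\Omega(\Delta^{-8})$.*

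Theorem 1 lets us remove the dependence on $f$. Suppose that the weights lie in $\{1,\dots,W\}$, and set $K=2\Delta^3Ws$. The full algorithm, called SCEXCHANGE, is as follows.

1. Compute a maximal independent set $I$. For each $v\notin I$, fix an edge $b(v)$ blocking it.
2. Call an edge *crowded* if it has more than $K$ vertices outside $I$. In each crowded edge $e$, fix distinct vertices $v(e,1),\dots,v(e,K)$ outside $I$.
3. For $t=1,\dots,K$, set $P_t=\bigcup_{e\text{ crowded}}\big(b(v(e,t))\cap I\big)$. Run EXCHANGE on $H/P_t$ and $I\setminus P_t$, and add $P_t$ to its output.
4. Output the complement of the heaviest set found.

**Theorem 2.** *For weights in $\{1,\dots,W\}$, SCEXCHANGE uses $(m+n)^{O(\Delta^2)}$ operations and returns a minimal cover with $\delta^*\ge\Delta^{-O(\Delta)}W^{-3}$.*

**Proof.** If $K\ge m$, no edge is crowded and a single run in Step 3 suffices. This gives the bound on the operations.

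Every crowded edge contains a vertex blocked with respect to $P_t$, so it disappears in $H/P_t$. Proposition 2 thus applies to every run, with ratio $\rho=1/(131\Delta^8K^3)$.

A vertex of $I$ lies in at most $\Delta$ edges $b(v)$, and each $v$ lies in at most $\Delta$ crowded edges. So a vertex of $I$ belongs to at most $\Delta^2$ of the sets $P_t$. Let $O$ be the optimum given by Theorem 1. For some $t$ we have $|P_t\setminus O|\le\Delta^2sg/K$.

Every edge contained in $O\cup P_t$ meets $P_t\setminus O$ and has a vertex outside $I$. Delete one vertex outside $I$ from each of these edges. This leaves an independent set that contains $P_t$ and has weight at least
$$\alpha(H)-W\Delta|P_t\setminus O|\ge\alpha(H)-g/2.$$

So, among the maximal independent sets containing $P_t$, the heaviest has weight at least $\beta(H)+g/2$. The lightest has weight at least $\beta(H)$. Run $t$ therefore yields weight at least $\beta(H)+\rho g/2$, and $\rho/2=\Delta^{-O(\Delta)}W^{-3}$. ∎

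## 4 Inapproximability bounds

We construct a hypergraph of small degree in which all maximal independent sets but one have the same weight. The exceptional set is heavier by one unit, and it requires exponentially many separate groups of vertices to be present.

Fix positive integers $p,q,r$. Let $T(p,q)$ be the binary tree in which a path from the root stops as soon as it has made $p$ left steps or $q$ right steps. By Pascal's rule, it has $\binom{p+q}{p}$ leaves.

Take one copy of $T(p,q)$ as *stage* 1. For $a<r$, give each leaf of stage $a$ a single child, which is the root of a new copy belonging to stage $a+1$. The leaves of stage $r$ are the *terminals*. Their number is
$$d=\binom{p+q}{p}^{r}.$$

The hypergraph $\mathcal G$ has two kinds of vertices.

- For each terminal $\ell$ and each $b\in\{0,\dots,r\}$ there is a *layer vertex* $(\ell,b)$. Its weight is 1 if $b=0$, and $2^{b-1}$ otherwise. Let $\Omega$ be the set of layer vertices.
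- For each node $\nu$ of stage $a$ there is a *node vertex* $x_\nu$ of weight $2^{a-1}$.

Let $\Lambda_b(\nu)$ be the set of vertices $(\ell,b)$ with $\ell$ in the subtree of $\nu$. Each node has one or two *sides*, and each side has some *bundles* of layer vertices. For a node $\nu$ of stage $a$ they are defined as follows.

- If $\nu$ has a left child $\nu'$ and a right child $\nu''$, its sides are their two subtrees. The left side has bundles $\Lambda_0(\nu'),\dots,\Lambda_{a-1}(\nu')$. The right side has the single bundle $\Lambda_a(\nu'')$.
- If $\nu$ is a leaf of its stage, its only side is the set of its proper descendants, which is empty for a terminal. The bundles are $\Lambda_0(\nu),\dots,\Lambda_a(\nu)$.

The edges of $\mathcal G$ are the sets $\{x_\nu\}\cup\Lambda$, where $\Lambda$ is a bundle of $\nu$.

The *price* of a side is the total weight of one vertex from each of its bundles. It equals $2^{a-1}$ for each side of a node with two children, and $2^a$ for the side of a leaf of stage $a$.

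**Lemma 3.** *The set $\Omega$ and the set of all node vertices are maximal independent sets of $\mathcal G$. Every maximal independent set other than $\Omega$ has weight $w(\Omega)-1$.*

**Proof.** Every edge contains exactly one node vertex and at least one layer vertex, and $\{x_\ell,(\ell,b)\}$ is an edge for all $\ell$ and $b$. This proves the first statement.

Let $J\ne\Omega$ be a maximal independent set, and put $D=\Omega\setminus J$. Call a node $\nu$ *chosen* if $x_\nu\in J$. At least one node is chosen. Call a side of a chosen node *vacant* if it contains no chosen node.

Every bundle of a chosen node meets $D$. A node of stage $a$ has a bundle in each of the layers $0,\dots,a$. Hence, if a side of any node contains a chosen node, each bundle of that side contains a bundle of that chosen node. This has two consequences.

First, if a side of a leaf of some stage contains a chosen node, then all bundles of this leaf meet $D$. By maximality, the leaf is chosen too.

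Second, by descending the tree, every bundle of a chosen node contains a bundle of a vacant side. The bundles of vacant sides are pairwise disjoint: if two vacant sides had a terminal in common, one of their nodes would lie in the other side. By maximality, each $y\in D$ is the only vertex of $D$ in some bundle of a chosen node, hence also in some bundle of a vacant side. So $D$ consists of exactly one vertex from each bundle of each vacant side. Therefore $w(D)$ is the sum of the prices of the vacant sides.

Define the *deficit* of a subtree as the sum, over its chosen nodes $\mu$, of the prices of the vacant sides of $\mu$ minus $w(x_\mu)$. We claim that if $\nu$ has stage $a$ and its subtree contains a chosen node, then this subtree has deficit $2^{a-1}$. We use induction from the terminals upwards.

- If $\nu$ has two children and is chosen, each side contributes $2^{a-1}$, either as a price or by induction. The deficit is $2\cdot2^{a-1}-2^{a-1}$.
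- If $\nu$ has two children and is not chosen, then $x_\nu$ is blocked, so one of its bundles avoids $D$. Hence exactly one side contains a chosen node, and the deficit is $2^{a-1}$.
- If $\nu$ is a leaf of its stage, it is chosen. Its side contributes $2^a$, either as a price or by induction. The deficit is $2^a-2^{a-1}$.

At the root we obtain $w(\Omega)-w(J)=1$. ∎

**Theorem 3.** *If $\mathbf P\ne\mathbf{NP}$, there is $c>0$ such that, for all sufficiently large $\Delta$, no polynomial algorithm achieves either of the following:*

1. *$\delta^*\ge4^{-c\Delta}$ for MIN SET COVER;*
2. *$\delta^*\ge\Delta^{-c\Delta}$ for MIN WEIGHTED SET COVER with weights in $\{1,\dots,2^\Delta\}$.*

*If $\mathbf{NP}\not\subseteq\mathbf{BPP}$, both statements hold for every fixed $c<1$.*

**Proof.** Let $G$ be a graph with $N$ vertices and maximum degree at most $d$. Take one copy of $\mathcal G$ for each vertex of $G$. For each edge of $G$, reserve a new terminal in each of the two corresponding copies. Join every layer vertex of one reserved terminal to every layer vertex of the other by an edge of size two. Call the resulting hypergraph $H$.

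Let $J$ be a maximal independent set of $H$. We claim that its restriction to each copy is maximal in that copy. Suppose that $(\ell,b)$ is blocked by an edge between two copies. Then no layer vertex of $\ell$ is in $J$. So $x_\ell$ is not blocked, and $x_\ell\in J$. Hence $(\ell,b)$ is also blocked inside its own copy, which proves the claim.

Let $A$ be the set of vertices of $G$ whose copies meet $J$ in $\Omega$. Then $A$ is independent in $G$, and Lemma 3 gives
$$w(J)=N(w(\Omega)-1)+|A|.$$
Conversely, every independent set $A$ of $G$ arises in this way, including the empty set: take $\Omega$ in the copies of $A$ and all node vertices in the other copies. Therefore
$$\delta^*=\frac{|A|}{\alpha(G)}.\tag{5}$$
So a guarantee on $\delta^*$ for $H$ gives the same standard ratio for $G$.

It remains to bound the degrees. A node vertex lies in at most $r+1$ edges. Nodes with two children contribute at most $rp$ edges to a vertex of layer 0. They contribute at most $q+(r-1)p$ edges to a vertex of any other layer. Leaves of stages contribute at most $r$ more, and edges between copies at most $r+1$. Thus every degree is at most
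$$\max\{p,q\}+(r-1)p+2r+1.$$

For item 1, take $r=1$ and $p=q=\Delta-3$. All weights equal 1, all degrees are at most $\Delta$, and
$$d=\binom{2\Delta-6}{\Delta-3}=4^{(1-o(1))\Delta}.$$

For item 2, take $p=\lceil\log_2\Delta\rceil$, $q=\lceil\Delta/\log_2\Delta\rceil$ and $r=\lfloor(\Delta-q)/(p+2)\rfloor$. For large $\Delta$, all degrees are at most $\Delta$, all weights are at most $2^\Delta$, and
$$d\ge(q/p)^{pr}=\Delta^{(1-o(1))\Delta}.$$

Both items now follow from (5) and Proposition 1. ∎

**Remark 3.** A single copy of $\mathcal G$ has gap 1. Its node vertices form a maximal independent set of size at least $d$, disjoint from the unique optimum. Hence the factor $s$ in Theorem 1 must be at least $\Delta^{(1-o(1))\Delta}$, with no complexity assumption. With the parameters of item 1 and $\Delta\ge5$, the complement of this set is a 2-optimal cover with $\delta^*=0$. So 2-optimality, which guarantees $\delta\ge2/(\Delta+1)$ in [3], gives no guarantee on $\delta^*$.

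## 5 Conclusions and open problems

Assuming $\mathbf P\ne\mathbf{NP}$, the best value of $\delta^*$ achievable in polynomial time for large fixed $\Delta$ is as follows. In the first row, the negative part follows from Proposition 1 and $\delta^*\le\delta$.

| Problem | Best ratio $\delta^*$ |
|---|---|
| MAX INDEPENDENT SET, maximum degree $\Delta$ | $\Delta^{-\Theta(1)}$ |
| MIN SET COVER | between $\Delta^{-O(\Delta)}$ and $2^{-\Omega(\Delta)}$ |
| MIN WEIGHTED SET COVER, weights in $\{1,\dots,2^\Delta\}$ | $\Delta^{-\Theta(\Delta)}$ |

By Definition 2, the last two rows also describe MIN HITTING SET and MAX HYPERGRAPH INDEPENDENT SET in hypergraphs of maximum degree $\Delta$.

Theorem 1 also has a consequence for exact computation. When $\Delta$ and $g$ are bounded and the weights are integers, an optimal cover can be found in polynomial time by searching near any minimal cover.

The following questions remain open.

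- Can the dependence on $W$ in Theorem 2 be removed? Corollary 1 does so for bounded frequencies.
- Does MIN SET COVER admit the ratio $\Delta^{-o(\Delta)}$? This would separate the weighted and unweighted problems under $\delta^*$.
- What is the exact exponent of $\Delta$ for graphs?

## References

[1] G. Agnarsson, M. M. Halldórsson, and E. Losievskaja. SDP-based algorithms for maximum independent set problems on hypergraphs. *Theoret. Comput. Sci.*, 470:1–9, 2013.

[2] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman. Derandomized graph products. *Comput. Complexity*, 5:60–75, 1995.

[3] C. Bazgan, J. Monnot, V. Th. Paschos, and F. Serrière. On the differential approximation of MIN SET COVER. Cahier du LAMSADE 219, 2004. HAL: hal-00004057.

[4] C. Bazgan and V. Th. Paschos. Differential approximation for optimal satisfiability and related problems. *European J. Oper. Res.*, 147:397–404, 2003.

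[5] Y. Caro, M. N. Ellingham, and J. E. Ramey. Local structure when all maximal independent sets have equal weight. *SIAM J. Discrete Math.*, 11:644–654, 1998.

[6] M. Demange and V. Th. Paschos. On an approximation measure founded on the links between optimization and polynomial approximation theory. *Theoret. Comput. Sci.*, 158:117–141, 1996.

[7] T. Ekim, D. Gözüpek, A. Hujdurović, and M. Milanič. Mind the independence gap. *Discrete Math.*, 343, 2020.

[8] M. M. Halldórsson and E. Losievskaja. Independent sets in bounded-degree hypergraphs. *Discrete Appl. Math.*, 157:1773–1786, 2009.

[9] D. Tankus and M. Tarsi. The structure of well-covered graphs and the complexity of their recognition problems. *J. Combin. Theory Ser. B*, 69:230–233, 1997.

[10] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proc. STOC'01*, pages 453–461, 2001.
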